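# On the Range of Equilibrium Utilities of Repeated Dissemination over Lossy Links without a Mediator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stream disseminated in synchronous stages among $n$ rational nodes that do not collude. Every packet is lost independently with a known probability $p$. A node gains $\beta$ per event and pays for every bit it sends, monitoring included; a packet the size of an event costs $\gamma$. There is no mediator. The source is obedient, and ciphers and signs events with ideal primitives, but it never receives a message. Utilities are discounted only between stages. We prove two results, valid for every discount factor when stages and events are large enough. First, if $\beta>\gamma f$ and reliability is bounded away from zero, then gossip with fanout $f$ is sustained by an exact Sequential Equilibrium, with an arbitrarily small loss of utility. The threshold is sharp. With targets drawn in advance and a logarithmic deadline, stages need only $O(\log n)$ events, and events need only be a polylogarithmic factor larger than keys. Second, suppose that erasure coding is available, that $\beta>\gamma/(1-p)$, and that the upload of the source per event is bounded by a large constant. Then, up to a small error, the equilibrium utilities of a large network are exactly the vectors in $[0,\beta]^n$ with mean at most $\beta-\gamma/(1-p)$.

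## 1. Introduction

This paper studies epidemic dissemination among rational nodes when the network loses packets. In a gossip protocol, a node that sees an event for the first time passes it to $f$ random peers. The protocol is attractive because it tolerates losses and keeps the load per node small. A rational node, however, wants the events and would rather not pay for relaying them.

Vilaça and Rodrigues [18] showed that repeated interaction can resolve this conflict. They sustain any fanout in Sequential Equilibrium, while charging nodes for their monitoring messages. They assume reliable links, a trusted mediator that collects reports from every node about every other node, patient players, and $\beta>c\gamma f$ for a constant $c$ that may exceed one. They leave the distribution of the mediator as the main open problem. Their related work treats gossip under error-free monitoring [17] and pairwise exchanges in dynamic networks [19].

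Several systems address the same conflict. BAR Gossip [10] exchanges ciphered updates and then their keys, and FlightPath [11] aims at an approximate equilibrium. LiFTinG [5] detects free riders statistically, but does not treat its monitors as strategic. Dandelion [15] has a server release keys. T-Chain [14] releases a key once a third peer confirms an upload.

General Folk Theorems do not cover our setting. Those of Compte [4], Kandori and Matsushima [8], and Benso [2] use free and reliable messages. That of Sugaya [16] needs no messages, but concerns a fixed simultaneous-move game, with conditions on the signals, as the discount factor tends to one. We know of no exact equilibrium for gossip in which all communication is costly and unreliable.

**Goal:** We determine which fanouts, and which utilities, rational nodes can sustain over lossy links with no mediator, using a mechanism that scales with the network.

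**Challenges:**

*Challenge 1: Losses look like omissions.* Penalising each missing packet wastes a constant fraction of the utility, as in [13]. Pooling observations avoids the waste if the player learns nothing during the review [1, 12]. In gossip he does learn, since the events he forwards may come back to him.

*Challenge 2: Hidden events.* A node can consume an event and pretend that it was lost. No other node can contradict it.

*Challenge 3: Strategic monitoring.* In equilibrium a failed test is only bad luck. A monitor that suffers at all from the ensuing punishment will not report the failure.

*Challenge 4: Lossy, costly monitoring.* Monitoring packets must themselves be monitored, and nodes cannot be sure that they agree on who is being punished.

**Summary of Contributions:** We assume independent losses of known rate, no collusion, ideal cryptography at the source, and sufficiently large stages and events. Theorem 2.1 sustains gossip of non-negligible reliability whenever $\beta>\gamma f$. Corollary 2.2 makes the required sizes polylogarithmic in $n$ for logarithmic deadlines and key sizes. Theorem 2.3 identifies the whole range of equilibrium utilities of a large network with erasure coding.

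The source locks each event with two keys, and each half of the network learns one of them. Every node obtains its missing key from a partner in the other half. Withholding a key costs nothing, needs no agreement, and affects nobody else. To obtain a key in gossip, a node must claim the event and pay for forwarding it. We test together only the packets sent in the same round, so no feedback arrives in time to be useful. The test makes forwarding exactly optimal, however few events are claimed.

We borrow the idea that a punished node relays ciphered events from [18], and that of keys as payment from [10, 14, 15]. Making a player's utility independent of his own reports comes from [4, 8], and letting one player control another's utility from [7].

**Paper Organisation:** Section 2 gives the model and the results. Section 3 defines the mechanism and Section 4 analyses it. Section 5 discusses its limits.

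## 2. Model

There are $n\ge2$ rational nodes, joined by a complete synchronous network with authenticated links. Time is divided into stages, and stages into rounds. In each round, each link has finitely many labelled *slots*, and a slot holds at most one packet of bounded size. These bounds are taken large enough for the strategies below. Each packet is lost independently with a known probability $p\in[0,1)$. A node observes only its own actions and the packets that reach it, and has perfect recall. Logarithms are binary.

In each stage the source produces $\nu$ events. It splits each event into three *pieces*: a *body* of $b$ bits, and a *red key* and a *blue key* of $\lambda$ bits each. Concretely, it ciphers the event under the xor of the two keys and signs the pieces. We idealise these primitives as follows:

- A node can send a piece only after obtaining it, and only in the stage of that piece. It can always send padding or other information.
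- A node *retrieves* an event if and only if it holds all three pieces at the end of the stage.

The source is not a player. It follows the same randomised schedule in every stage, its packets are also subject to loss, and it receives nothing.

For Theorem 2.3 only, we allow erasure coding. Whoever holds a set of $m$ bodies can generate *coded packets* of size $b$ for that set. Any $m$ distinct ones yield the bodies, and fewer yield none.

### 2.1 Utility

A node gains $\beta$ per retrieved event and pays $\gamma/b$ per bit sent, where $\beta,\gamma>0$. Its utility $u_i^t$ in stage $t$ is its gain minus its cost, divided by $\nu$. As in [18], there is no discounting within a stage. For a discount factor $\delta\in(0,1)$, the *average utility* of $i$ is $(1-\delta)\sum_{t\ge1}\delta^{t-1}\mathbb E[u_i^t]$. Silence guarantees at least $0$.

Gossip is specified by a fanout $f<n$, a deadline $\rho\ge1$, and *views*. The view $V(i,e)$ is a set of at least $f$ nodes other than $i$, one for each event identifier $e$. In round $0$, the source sends each body to $f$ uniformly chosen nodes. A node $i$ that first receives body $e$ in round $h-1<\rho$ sends it in round $h$ to a uniformly chosen $f$-subset of $V(i,e)$. Packets of round $\rho$ arrive too late to count. Complete views give the uniform gossip of [18].

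The *degree* $d$ is the maximum degree of the undirected graph joining each node to the members of its views. The *reliability* $q_i$ is the probability that $i$ receives a body before round $\rho$, averaged over the identifiers. If bodies needed no keys, obedient gossip would give $i$ the utility $q_i(\beta-\gamma f)$. This is the benchmark of [18].

### 2.2 Notion of Equilibrium

A strategy profile $\sigma$ and a belief system $\mu$ form a *Sequential Equilibrium* (SE) [9] if two conditions hold. First, they are *consistent*: they are a pointwise limit of fully mixed profiles and their Bayesian beliefs. Second, each $\sigma_i$ is optimal under $\mu$ after every private history of $i$.

We use the One-deviation Property [6]: a consistent pair is a SE if no player gains by changing his action at a single private history. It extends from finite games to ours because, with discounting, a profitable deviation can be truncated.

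### 2.3 Central Claims

**Theorem 2.1.** *Fix $p\in[0,1)$, $\delta\in(0,1)$, $f\ge1$, $\beta>\gamma f$, and $\epsilon,q_0>0$. There is a constant $C$ with the following property. Take any $n>f$, any deadline $\rho$, and any views of degree $d$ with $q_i\ge q_0$ for all $i$. Suppose that*
$$\nu\ge C\rho\qquad\text{and}\qquad b\ge C(\rho+d)(\rho+\lambda+\log n)\log(\rho+d+\log n).$$
*Then there is a SE, with stages of $\rho+O(\log n)$ rounds, in which:*

1. *bodies spread exactly as in gossip in every stage without a deviation, whatever happened in earlier stages;*
2. *each node sends packets to $O(d)$ nodes;*
3. *the average utility of each node $i$ is within $\epsilon$ of $q_i(\beta-\gamma f)$.*

The threshold is sharp. If $\beta<\gamma f$, the benchmark is negative, and no Nash Equilibrium gives a negative utility.

Theorem 2.1 covers uniform gossip, with $d=n-1$. Drawing the targets in advance gives almost the same utility with much smaller events.

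**Corollary 2.2.** *Fix the constants of Theorem 2.1 and let $\Lambda=\rho+\log n$. Suppose that uniform gossip has reliability $q\ge q_0$. Then, for some $\nu=O(\Lambda)$ and some views of size $f$ and degree $O(\Lambda)$, there is such a SE in which every average utility is within $\epsilon$ of $q(\beta-\gamma f)$, provided that $b\ge C'\Lambda(\Lambda+\lambda)\log\Lambda$ for a constant $C'$.*

For the last result, let $\gamma'=\gamma/(1-p)$ be the expected cost of delivering one body, and define
$$\mathcal F_n=\Big\{v\in[0,\beta]^n:\ \frac1n\sum_i v_i\le\beta-\gamma'\Big\}.$$

**Theorem 2.3.** *Allow erasure coding, and fix $p\in[0,1)$, $\delta\in(0,1)$ and $\beta>\gamma'$.*

1. *For every $\epsilon>0$ there is a constant $C$ with the following property. For every $n\ge2$, $v\in\mathcal F_n$ and $b\ge C\lambda\log\log(4n)$, some SE gives each node $i$ an average utility within $\epsilon$ of $v_i$. Its stages have at most $C\log\log(4n)$ events and $C\log n$ rounds. Each node sends to at most $C$ nodes, and the source sends at most $C\nu b$ bits per stage.*
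2. *If the source sends at most $A\nu b$ bits per stage, then the average utilities of any Nash Equilibrium lie in $[0,\beta]$ and have mean at most $\beta-\gamma'+\gamma'A/n$. This holds even if the source listens and acts as a mediator.*

## 3. Monitoring Mechanism

Both theorems use the same mechanism, with different protocols in the *dissemination rounds* $0,\dots,\rho$. Each protocol reserves some *data slots* along the edges of a graph of maximum degree $d$. A *data packet* is any packet of size $b$ in a data slot, even if it is padding. Fix a small $\eta\in(0,1/2]$ and write $a=1-\eta$.

### 3.1 Judges and Frames

Partition the nodes into *cells* of two, with one cell of three if $n$ is odd. One node of each cell is blue and the rest are red. The *judge* $J(i)$ is a fixed node of the other colour in the cell of $i$, and $i$ is its *ward*. The nodes of each colour form a binary *key tree* of depth at most $\log n$.

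Two distinct nodes are *contacts* if their cells coincide, or are joined by a data edge or a tree edge. A node has at most $D=9d+29$ contacts. Every contact of $i$, other than $J(i)$, is also a contact of $J(i)$. All prescribed packets between nodes travel between contacts.

A *frame* is a message padded to a fixed size $\ell$ and sent as $r$ copies, in $r$ reserved slots of one round. A packet in such a slot counts as a *copy* if it has size $\ell$ and carries no body. The receiver reads the lowest-numbered copy that arrives, and treats ill-formed content as empty. A frame sent in full arrives with probability $z=1-p^r$. We take the least $r\ge1$ such that
$$(D+\rho+2\log n+3)\,p^r\le\eta. \tag{1}$$
The schedule of frames is fixed. Let $K_i$ be the number of copies that $i$ is to send per stage.

### 3.2 Release of Keys

Three steps follow the dissemination rounds. Every node performs them after every history.

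*Reports.* Each node $j$ sends a frame to each contact. For every ward $i\ne j$ of that contact, the frame lists the data packets that $j$ received from $i$ in this stage. It also gives the number of copies that $j$ received from $i$ in the previous stage. The stage is *complete for $i$* if $J(i)$ receives the reports of all the other contacts of $i$.

*Keys.* The source sends the keys of each colour, in one frame, to the root of that colour's tree. Level by level, each node sends each child a frame with all the keys of its own colour that it holds, possibly none.

*Release.* In the last round, $J(i)$ sends $i$ a frame. Suppose that the stage is complete for $i$. Then the judge computes a *weight* $x_e\in[0,1]$ for each event and a *grade* $G\in[0,1]$, as specified in Sections 3.4 and 3.5. It includes its own colour's key for $e$, if it has that key, with probability $\varphi x_e$. If the stage is not complete for $i$, the frame is padding and the grade is $a$.

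The *standing* $\varphi$ of $i$ is $1$ in the first stage, and afterwards
$$\varphi=a+\frac\eta2\Big(G^-+\frac{Y^-}{K_i}\Big)\in[a,1]. \tag{2}$$
Here $G^-$ is the previous grade, and $Y^-$ is the number of copies from $i$ that arrived in the previous stage. The judge obtains $Y^-$ from the reports and its own observations, and caps it at $K_i$.

Let $\zeta_i$ be the probability that a stage is complete for $i$. Let $\pi_i$ be the probability that, in addition, the release frame for $i$ arrives, as do all the frames on the tree paths from the source to $i$ and to $J(i)$. None of these frames is sent by $i$. By (1),
$$\zeta_i\ge\pi_i\ge\pi_iz^\rho\ge a. \tag{3}$$

### 3.3 Scores

Judges score a batch of $m$ packets by the number that arrive. We need the honest expected score to be the same for every $m$. We also need sending a fraction of a large batch to earn at most that fraction of this score. Let $X_u$ be binomial with $u$ trials and success probability $1-p$.

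**Lemma 3.1.** *Let $m_0=\lceil64/(\eta^2(1-p))\rceil$. For every $m\ge0$ there is a function $s_m:\{0,\dots,m\}\to[0,1]$ such that $\psi_m(u)=\mathbb E[s_m(X_u)]$ satisfies*
$$\psi_m(m)=a,\qquad \psi_m(u)\le a\Big(1-\frac{m-u}{\max(m,m_0)}\Big)\quad(0\le u\le m).$$

The proof is in Appendix A.

### 3.4 Strategy for Gossip

The source acts as in gossip. In each round $1,\dots,\rho$, node $i$ has one data slot for each $e$ and each $j\in V(i,e)$. In each of these rounds it also sends its judge a frame with a *claim*. A claim is a set $Q$ of identifiers, together with an $f$-subset of $V(i,e)$ for each $e\in Q$. It thus names $f|Q|$ data slots of that round.

The judge *records* the claim in the copy it reads. The score of the round is $s_{f|Q|}(x)$, where $x$ is the number of named slots in which a data packet arrived. If no copy arrives, nothing is recorded and the score is $a$. The grade is the mean of the $\rho$ scores.

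If a claim was recorded in every round, then $x_e$ is the score of the first round whose claim contains $e$. If some round has no recorded claim, or $e$ is never claimed, then $x_e=0$.

A node is *regular* if all its actions so far in the current stage were prescribed ones. Nodes are silent in round $0$. In round $h\ge1$, a regular node claims the bodies that it first received in round $h-1$, choosing their targets uniformly. It fills every named slot, with the body if $h<\rho$ and with padding if $h=\rho$.

To specify an irregular node $i$, let $\bar\varphi$ be its expectation of its standing at the start of the stage. Let $\omega_e^h$ be the probability that a claim was recorded in every round from $1$ to $h-1$, and that none of these claims contains $e$. This is computed from the copies that $i$ sent. Before round $\rho$, the node sends empty claims and no data. In round $\rho$, it claims each body $e$ that it holds for which
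$$a\,\beta\pi_i\bar\varphi\,z\,\omega_e^\rho>\gamma f,$$
and fills the named slots with padding. Every node always sends $r$ identical copies of its claim.

### 3.5 Strategy for the Whole Range

This protocol uses several trees, in the manner of [3]. Fix $v\in\mathcal F_n$ with $v_i<\beta$ for all $i$. Put $y_i=(\beta-v_i)/\gamma'$ and $\Delta=\lceil\beta/\gamma'\rceil\ge2$. Then $0<y_i\le\Delta$ and $\sum_iy_i\ge n$.

A stage has $k$ consecutive *blocks*. A block has $M$ *bundles* of $m$ bodies each, so $\nu=kMm$. In each block, node $i$ is a *relay* for $M_i=\lceil My_i/\Delta\rceil\le M$ bundles. To assign these, list each node $M_i$ times in a row and deal the list cyclically to the bundles. Each bundle gets at least $\lfloor n/\Delta\rfloor$ distinct relays.

For each bundle, number the nodes $1,\dots,n$ with its relays first, and give the source number $0$. The parent of number $x$ is number $\lfloor(x-1)/\Delta\rfloor$. Every parent is then a relay or the source, and the depth is at most $1+\log n$.

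A *transfer* consists of $m'=\lceil(1+\eta)m/(1-p)\rceil$ data packets, sent in one round in slots of their own. The source opens a block by making a transfer of coded packets to each of its children in each tree. A relay at depth $h$ makes a transfer to each child $h$ rounds later. It uses coded packets if at least $m$ distinct coded packets for the bundle arrived in its parent's transfer, and padding otherwise. If it has fewer than $\Delta$ children, it makes up $\Delta$ transfers by sending padding to its judge. A block starts only after the previous one ends. These rules apply after every history.

The score of a transfer is $s_{m'}$ of the number of its packets that arrive. Let $G_j$ be the mean score of the $\Delta M_i$ transfers of $i$ in block $j$. Events of block $1$ have weight $1$, and events of block $j+1$ have weight $G_j$. The grade is $G_k$.

### 3.6 Beliefs

Let $\sigma$ be either profile. In $\sigma^\xi$, each node follows $\sigma$ with probability $1-\xi$ at each private history, and otherwise takes a uniformly random available action. The probabilities of histories are polynomials in $\xi$, so the Bayesian beliefs converge as $\xi\to0$. Their limit $\mu$ is consistent with $\sigma$.

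The value $\bar\varphi$ depends only on the strategies of earlier stages. Hence $\sigma$ and $\mu$ are well defined, by induction on the stage.

## 4. Analysis

We first establish what a node cannot influence or observe. We then reduce its problem to one stage and solve that problem. Finally, we choose the parameters. Throughout, we fix a node $i$ and a history, and the other nodes follow $\sigma$ from that history on.

### 4.1 Correctness

Let $R$ be the set of bodies that $i$ holds at the end of the current stage.

**Lemma 4.1.** *The following properties hold.*

**P1.** *$R$ is determined by the history and by the later random choices and packet losses of the source and the other nodes. It does not depend on the later actions of $i$, or on the losses of its later packets.*

**P2.** *The actions of $i$ after round $\rho$ do not affect which events it retrieves in the current stage.*

**P3.** *In gossip, condition $\mu$ on a private history of $i$ before a dissemination round. The following are then mutually independent: the standing $\varphi$; the losses of the claim copies of $i$ in this stage; and the rest of the history of this stage, together with $R$. The standing has mean $\bar\varphi$, and the copies are lost independently with probability $p$.*

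*Proof.* Draw all later random choices and losses in advance.

**P1.** In gossip, whether another node relays body $e$ depends only on when it first received that body and on whether it is regular. Its regularity no longer changes in this stage. Node $i$ cannot send body $e$ before holding it, so until then it has no influence on the spread of that body. In the tree protocol, $i$ is sent coded packets only by its parent. The parent's behaviour depends only on the transfers along the path from the source.

**P2.** After round $\rho$, the only pieces that the others send are keys. A tree frame contains a key of the sender's colour exactly when the sender holds it, and $i$ cannot send a key before holding it. The release to $i$ uses no report from $i$, and no information about what $i$ sends after round $\rho$ of this stage. Releases to other nodes take place in the last round.

**P3.** Under $\sigma^\xi$, consider the distribution of a node's action in rounds $0,\dots,\rho-1$. It depends only on that node's earlier actions in the stage and on when it received each body. It therefore depends neither on earlier stages nor on which claim copies arrived, since copies carry no bodies. The probability of a history factorises accordingly, and so does the limit belief. By the argument for P1, the further spread of bodies also ignores these two factors. ∎

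### 4.2 Utility Analysis

#### 4.2.1 Monitoring and Future Stages

From now on, $x_e$ and $G$ denote the values that the judge would compute from complete and truthful reports. Define
$$B_i=\beta\pi_i\,\mathbb E\Big[\sum_{e\in R}x_e\Big],\qquad S_i=\frac{\delta\eta\zeta_iB_i}{2},$$
where the expectation is over a stage in which everyone follows $\sigma$. The dissemination rounds of such a stage do not depend on the past, so $B_i\le\beta\nu$ is a constant. Let $N_i$ be the number of data packets that $i$ sends in the current stage, and put
$$W=\beta\pi_i\varphi\sum_{e\in R}x_e+S_iG-\gamma N_i.$$

**Lemma 4.2.** *Suppose that every $i$ satisfies*
$$\gamma\ell K_i/b\le(1-p)\,\delta\eta B_i/2. \tag{C1}$$
*Suppose also that $\sigma_i$ maximises $\mathbb E[W]$ after every private history that precedes a dissemination round. Then $(\sigma,\mu)$ is a SE.*

*Proof.* By the One-deviation Property, it suffices to consider deviations confined to the current stage $t$. We multiply all utilities by $\nu$.

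In stage $t+1$ everyone follows $\sigma$. The expected cost of $i$ is then constant, and its expected gain is $B_i$ times its new standing. Its expected utilities in later stages do not depend on stage $t$. By (2), the future therefore contributes a constant plus $\delta\eta B_i/2$ times the sum of two quantities: the grade assigned in stage $t$, and the fraction of the $K_i$ copies that arrive.

Through this fraction and its own cost, each copy that $i$ sends contributes
$$(1-p)\frac{\delta\eta B_i}{2K_i}-\frac{\gamma\ell}{b}\ge0.$$
After round $\rho$, node $i$ cannot affect its grade, and by P2 it cannot affect its present gain. It is then optimal to send every copy, with any content, and nothing else. In particular, the prescribed reports, key frames and releases are optimal.

Now take a history before a dissemination round. The frames that define $\zeta_i$ and $\pi_i$ are yet to be sent, and their losses are independent of the dissemination rounds. The expected present gain is thus $\beta\pi_i\mathbb E[\varphi\sum_{e\in R}x_e]$. The assigned grade has expectation $\zeta_i\mathbb E[G]+(1-\zeta_i)a$.

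Up to a constant, the objective of $i$ is therefore $\mathbb E[W]$, plus the contributions of its copies, minus the cost of packets that are neither copies nor data packets. The strategy $\sigma_i$ optimises all three terms. ∎

#### 4.2.2 Gossip

The next lemma bounds what a node can obtain from one claim.

**Lemma 4.3.** *Let $w_e\ge0$ for $e\in Q$, let $m=f|Q|$, and let $aS\ge\gamma m_0$. For $0\le u\le m$,*
$$\Big(S+\sum_{e\in Q}w_e\Big)\psi_m(u)-\gamma u\ \le\ aS+\sum_{e\in Q}(aw_e-\gamma f)^+.$$
*Equality holds if $u=m$ and $aw_e\ge\gamma f$ for all $e\in Q$.*

*Proof.* Write $w=\sum_{e\in Q}w_e$ and apply Lemma 3.1. If $m\ge m_0$, the left side is at most $aS+(u/m)(aw-\gamma m)$. If $m<m_0$, it is at most
$$aw+aS-aS\,\frac{m-u}{m_0}-\gamma u\ \le\ aS+aw-\gamma m.$$
Both bounds are at most $aS+(aw-\gamma m)^+$, and $aw-\gamma m=\sum_{e\in Q}(aw_e-\gamma f)$. The case of equality follows from $\psi_m(m)=a$. ∎

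A node has many other deviations. It may claim a body before it arrives, claim it twice, delay it, or put different claims in different copies. It may also react to what it learns about its losses. One potential function handles all of these.

**Lemma 4.4.** *Suppose that*
$$a^3\beta\ge\gamma f\qquad\text{and}\qquad azS_i/\rho\ge\gamma m_0. \tag{C2}$$
*Then the gossip strategy maximises $\mathbb E[W]$ after every private history that precedes a dissemination round.*

*Proof.* Let the history precede round $h_0$. Round $0$ has no claims or data slots for $i$, and the bound below does not depend on its action there, so we may take $h_0\ge1$. Fix any continuation strategy of $i$. By P1 we may condition on $R$, whose law does not depend on this strategy. By P3 we may replace $\varphi$ by $\bar\varphi$.

Write $x_e$ as a sum over rounds $h$. The term for $h$ is the score of round $h$ times two indicators. The first says that claims were recorded in rounds $1,\dots,h$, with $e$ appearing first in round $h$. The second says that claims are recorded in all later rounds.

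Given the past, a claim is recorded with probability at most $z$, with equality if all copies are sent. Hence $\sigma_i$ maximises the terms with $h<h_0$. For $h\ge h_0$, replacing the second indicator by $z^{\rho-h}$ gives an upper bound that is exact under $\sigma_i$. We make this replacement, and define
$$w_e^h=\beta\pi_i\bar\varphi\,z^{\rho-h+1}\,\omega_e^h\,\mathbf 1[e\in R],\qquad \Phi_h=\sum_e(aw_e^h-\gamma f)^+.$$

Condition on the private history of $i$ and on its action in a round $h\ge h_0$. Let $z\theta_c$ be the probability that copy $c$ is the one recorded, so that $\sum_c\theta_c\le1$. Let $Q_c$ be the set that this copy claims, and let $u_c$ be the number of its named slots that $i$ fills. Node $i$ sends at least $\sum_c\theta_cu_c$ data packets.

By P1 and P3, the conditioning reveals nothing about the losses of this round or of earlier claim copies. Put $S=zS_i/\rho$. The expected contribution $g_h$ of round $h$ to $W$ then satisfies
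$$g_h\le\sum_c\theta_c\Big[\Big(S+\sum_{e\in Q_c}w_e^h\Big)\psi_{f|Q_c|}(u_c)-\gamma u_c\Big]+\Big(1-z\sum_c\theta_c\Big)\frac{aS_i}{\rho}.$$
Write $\theta(e)=\sum_{c:\,e\in Q_c}\theta_c$. Lemma 4.3 gives
$$g_h\le \frac{aS_i}{\rho}+\sum_e\theta(e)\,(aw_e^h-\gamma f)^+.$$

We also have $\omega_e^{h+1}\le z(1-\theta(e))\,\omega_e^h$, so $w_e^{h+1}\le(1-\theta(e))\,w_e^h$. Hence
$$(aw_e^{h+1}-\gamma f)^+\le(1-\theta(e))\,(aw_e^h-\gamma f)^+.$$
Combining these bounds,
$$g_h+\Phi_{h+1}\le aS_i/\rho+\Phi_h. \tag{4}$$
Since $\Phi_{\rho+1}\ge0$, the remaining rounds contribute at most $(\rho-h_0+1)aS_i/\rho+\Phi_{h_0}$ in expectation. This bound does not depend on the continuation strategy.

It remains to see that $\sigma_i$ attains it. This strategy sends $r$ identical copies and fills exactly the named slots. Each event that it claims satisfies $aw_e^h\ge\gamma f$. For an irregular node, this holds by its rule. For a regular node, the event was not claimed before, so $\omega_e^h=z^{h-1}$ and $aw_e^h\ge a^3\beta\ge\gamma f$, by (3) and (C2). Thus (4) is an equality in every round.

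Finally, the others send no body in round $\rho$, so $i$ holds $R$ when it acts in that round. A regular node has then claimed all of $R$. An irregular node claims every $e$ with $aw_e^\rho>\gamma f$. In both cases $\Phi_{\rho+1}=0$. ∎

#### 4.2.3 Trees

Let $c_i=\gamma m'\Delta M_i/(Mm)$ be the prescribed data cost of $i$ per event.

**Lemma 4.5.** *Suppose that*
$$m\ge m_0,\qquad(1+\log n)\exp(-\eta^2m/4)\le\eta,\qquad k\ge\frac{2}{\delta\eta a},\qquad c_i\le a^4\beta. \tag{C3}$$
*Then $B_i\ge a^3\beta\nu$, and the tree strategy maximises $\mathbb E[W]$ after every history that precedes a dissemination round.*

*Proof.* By the Chernoff bound, a full transfer delivers fewer than $m$ packets with probability at most $\exp(-\eta^2m/4)$. Hence $i$ obtains each bundle of a block that has not yet started with probability at least $a$. By P1, this is independent of the past and of the scores of $i$. Under $\sigma$ each weight has mean at least $a$, so (3) gives $B_i\ge a^3\beta\nu$.

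Condition on the full history. The scores of finished blocks are fixed, and $\mathbb E[W]$ is affine in the expectations of the remaining $G_j$. For $j<k$, the coefficient of $G_j$ is $\beta\pi_i\varphi$ times the expected number of bodies obtained in block $j+1$. This is at least $a^3\beta Mm$. The coefficient of $G_k$ is
$$S_i\ge\delta\eta a^4\beta kMm/2\ge a^3\beta Mm.$$

The score of each remaining transfer therefore has a coefficient $w\ge a^3\beta Mm/(\Delta M_i)$, and $aw\ge\gamma m'$ by (C3). By Lemma 3.1, sending $u$ of its $m'\ge m_0$ packets contributes at most $(u/m')(aw-\gamma m')$. This is largest at $u=m'$, where the bound is attained. ∎

### 4.3 Main Results

In both constructions, (C1) bounds the cost of frames by $\eta\beta/2$ per event.

**Proof of Theorem 2.1.** Choose $\eta\le\epsilon/(4\beta)$ with $a^3\beta\ge\gamma f$. Under $\sigma$, all nodes are regular at the start of every stage, so bodies spread as in gossip. Nodes send only to contacts. This gives the first two assertions.

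Every received body is claimed once, and its weight has mean $az^\rho$. By (3),
$$B_i=a\beta\pi_iz^\rho\nu q_i\ge a^2\beta\nu q_i.$$
Since $z\zeta_i\ge a$, we get $azS_i/\rho\ge a^4\delta\eta\beta q_0\nu/(2\rho)$. Thus (C2) holds when $\nu\ge C\rho$, for $C$ large.

A claim takes $O(\nu\log n)$ bits, a report $O(\nu\rho+\log r)$ bits, and a set of keys $O(\nu\lambda)$ bits. By (1), $r=O(\log(\rho+d+\log n))$. We may therefore take $\ell=O(\nu(\rho+\lambda+\log n))$. Also $K_i\le r(\rho+D+4)$. The hypothesis on $b$ now gives (C1), for $C$ large. By Lemmas 4.2 and 4.4, $(\sigma,\mu)$ is a SE.

In every stage, the expected gain per event lies between $a^3\beta q_i$ and $\beta q_i$, and the expected data cost is $\gamma fq_i$. The utility thus differs from $q_i(\beta-\gamma f)$ by at most $3\eta\beta+\eta\beta/2\le\epsilon$. ∎

**Proof of Corollary 2.2.** Draw each view independently, as a uniform $f$-subset of the other nodes. Consider the probability, given the views, that $i$ receives body $e$ in time. These random variables lie in $[0,1]$, are independent across $e$, and have mean $q$.

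Put $\epsilon_1=\min(q_0/2,\epsilon/(2\beta))$. By Hoeffding's inequality, $|q_i-q|>\epsilon_1$ with probability at most $2\exp(-2\epsilon_1^2\nu)$. The number of views that contain $i$ is binomial with mean $f\nu$, so it exceeds $2f\nu$ with probability at most $\exp(-f\nu/3)$.

Let $\nu$ be a large enough constant multiple of $\lceil\Lambda\rceil$. A union bound gives views with $d\le3f\nu$ and $|q_i-q|\le\epsilon_1$ for all $i$. Apply Theorem 2.1 with $q_0/2$ and $\epsilon/2$. ∎

**Proof of Theorem 2.3.** *Part 1.* Let $\chi=\min(1,\epsilon/(2\beta))$, and replace each $v_i$ by $(1-\chi)v_i+\chi(\beta-\gamma')$. The vector stays in $\mathcal F_n$, and each coordinate moves by at most $\epsilon/2$. Now $\epsilon_0\le v_i<\beta$, where $\epsilon_0=\chi(\beta-\gamma')\le\epsilon/2$.

Take $\eta=\epsilon_0/(11\beta)$, $M=\lceil1/\eta\rceil$ and $k=\lceil2/(\delta\eta a)\rceil$. Take $m=\Theta(\log\log(4n))$ satisfying the first two conditions of (C3). Since $m\ge1/\eta$ and $\gamma'\Delta\le2\beta$,
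$$\beta-v_i\le c_i\le(1+2\eta)\gamma'(y_i+\eta\Delta)\le\beta-v_i+6\eta\beta.$$
In particular $c_i\le(1-5\eta)\beta\le a^4\beta$, so (C3) holds.

All blocks use the same $M$ trees, so $d=O(1)$. We also have $\rho=O(\log n)$, and $\nu$, $r$ and $K_i$ are all $O(\log\log(4n))$. A node has $O(\nu)$ data slots per stage, so $\ell=O(\nu\lambda)$ suffices. As $B_i\ge a^3\beta\nu$, the hypothesis on $b$ gives (C1). The source makes at most $\Delta$ transfers per bundle and sends two frames, which amounts to $O(\nu b)$ bits.

By Lemmas 4.2 and 4.5, $(\sigma,\mu)$ is a SE. The expected gain per event lies between $a^4\beta$ and $\beta$. The utility is therefore within $4\eta\beta+6\eta\beta+\eta\beta/2\le\epsilon/2$ of the modified $v_i$.

*Part 2.* Let $v$ be the vector of average utilities. Silence gives $v_i\ge0$, and clearly $v_i\le\beta$. Let $\bar q_i\le1$ be the discounted average expected fraction of bodies that $i$ obtains. Let $\bar c_i$ be its discounted average expected cost per event.

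A node must receive $b$ bits for each body it obtains, and each bit sent arrives with probability $1-p$. Hence $\sum_i\bar q_i\le A+\sum_i\bar c_i/\gamma'$. It follows that
$$\sum_iv_i\le\beta\sum_i\bar q_i-\sum_i\bar c_i\le(\beta-\gamma')\sum_i\bar q_i+\gamma'A\le n(\beta-\gamma')+\gamma'A.\qquad∎$$

## 5. Discussion

The bound on the mean in Theorem 2.3 also holds for obedient nodes. In a large lossy network, the only further constraint that rationality imposes on utilities is thus that they be nonnegative.

Two features of the statements should be kept in mind. Every discount factor works because stages are not discounted internally; the required sizes grow as $\delta$ falls. Also, our relative overhead vanishes as events grow, whereas that of [18] vanishes as the stream grows. Our results therefore do not contain theirs for small events.

The equilibria are not strict. A node is indifferent about what it reports on others, and between relaying a body at once and sending padding later. A ward and its judge could gain by colluding, and a crashed node would block the keys of its contacts and of its descendants in the key tree. Tolerating crashes, coalitions and unknown loss rates remains open.

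## Appendix A. Proof of Lemma 3.1

Let $N=\max(m,m_0)$, $\bar x=(1-p)N$ and $\tau=\bar x+\sqrt{\bar x}+2$. Define
$$g(x)=\min(1,x^2/\tau^2),\qquad \kappa(x)=g(x)/x=\min(x/\tau^2,\,1/x)\quad(x>0).$$
Since $g(0)=0$, the identity $x\binom ux=u\binom{u-1}{x-1}$ gives, for $u\ge1$,
$$\mathbb E[g(X_u)]=u(1-p)\,\mathbb E[\kappa(1+X_{u-1})]. \tag{5}$$

The function $\kappa$ is $\tau^{-2}$-Lipschitz, and $\kappa(x+1)-\kappa(x)=\tau^{-2}$ whenever $x+1\le\tau$. For $1\le u<N$ we therefore have
$$\mathbb E[\kappa(1+X_u)]-\mathbb E[\kappa(1+X_{u-1})]\ge\frac{1-p}{\tau^2}\Big(1-2\Pr[X_{u-1}+2>\tau]\Big).$$
The variable $X_N$ dominates $X_{u-1}$, and has mean $\bar x$ and variance at most $\bar x$. By Cantelli's inequality, $\Pr[X_N>\bar x+\sqrt{\bar x}]\le1/2$, so the right side is nonnegative. By (5), $\mathbb E[g(X_u)]/u$ is nondecreasing on $1\le u\le N$. Hence
$$\mathbb E[g(X_u)]\le\frac uN\,\mathbb E[g(X_N)]\qquad(0\le u\le N). \tag{6}$$

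Next, $1-g(x)\le2(\tau-x)^+/\tau$, and
$$\mathbb E[(\tau-X_N)^+]\le\tau-\bar x+\mathbb E|X_N-\bar x|\le4\sqrt{\bar x}.$$
As $\bar x\ge64/\eta^2$, it follows that $\mathbb E[g(X_N)]\ge1-8/\sqrt{\bar x}\ge a$. The function
$$s_m(x)=a\,\frac{\mathbb E[g(x+X_{N-m})]}{\mathbb E[g(X_N)]}$$
thus takes values in $[0,1]$. It satisfies $\psi_m(u)=a\,\mathbb E[g(X_{N-m+u})]/\mathbb E[g(X_N)]$. This equals $a$ at $u=m$, and by (6) it is at most $a(1-(m-u)/N)$. ∎
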